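# Simultaneous normal approximation for the super-diagonals of a high dimensional covariance matrix at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Chen (2016) estimated the sum of squares on the $q$th super-diagonal of a $p\times p$ covariance matrix by a U-statistic. They proved its asymptotic normality for one lag $q=o(p)$ at a time, with a diverging sample size $n$, eight moments and a linear model. We assume geometric strong mixing of the coordinates, moments of an order $\nu>4$, eigenvalues bounded away from zero, and a non-degeneracy condition that is automatic beyond a fixed lag. For any set of lags, we show that the standardized statistics are jointly normal over all rectangles with error $Cm^{-c}$, where $m$ is the length of the shortest super-diagonal in the set. The constants do not depend on $n\ge4$, on $p$ or on the number of lags. In general $m\to\infty$ cannot be dropped, and $\nu=4$ is not enough. Under the same assumptions we obtain a Gumbel limit for the maximum over any growing set of lags, and a bandedness test whose size converges to the nominal level even when $n$ is fixed.

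*JEL classification:* C12, C14

*Keywords:* Bandable covariance; Cumulants; Gaussian approximation; High dimensionality; Multiple testing

## 1. Introduction

Many covariance models for ordered variables are statements about the super-diagonals of the covariance matrix $\Sigma$. A moving average makes the distant ones vanish, and a stationary spatial model prescribes their decay. Checking such a model means examining many super-diagonals together, often with few observations.

Global tests for bandedness were given by Cai and Jiang (2011), Qiu and Chen (2012) and Wang et al. (2023). He and Chen (2016), henceforth HC, instead tested each super-diagonal through an unbiased estimator $\hat D_q$ of its sum of squares $D_q$. He and Chen (2018) treated two samples. The main theorem of HC gives the asymptotic normality of $\hat D_q$ for a single $q=o(p)$ as $n,p\to\infty$. They left open the case $(p-q)/p\to c\in(0,1)$. Their theorem also does not give the joint law needed to calibrate a test over many lags.

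General approximations for many U-statistics are now available. Imai and Koike (2025) cover kernels of any fixed order with four moments, which for $\hat D_0$ means eight moments of the data. Cai and Hu (2026) cover canonical kernels of order two with moments of all orders. Both require $n$ to exceed a power of the logarithm of the number of statistics. The Gaussian approximation of Cai and Hu also requires this of the smallest effective rank of the kernels, a role played here by $p-q$. For the autocovariances of one stationary series, Xiao and Wu (2014) proved a Gumbel limit when the number of lags is at most a power, below one, of the length. The preprint arXiv:2612.28471 treats all lags of an independent sequence. Limits with fixed $n$ and growing dimension were used for distance correlation by Székely and Rizzo (2013).

We prove a joint normal approximation whose error depends only on the length of the shortest super-diagonal involved. It holds under geometric strong mixing, moments of an order above four, and lower bounds on eigenvalues and variances. It needs no stationarity, no linear model and no relation among $n$, $p$ and the number of lags. In particular it answers the question of HC. Because no factor $\log p$ appears, it also yields the limit law of the maximum over all $p$ lags.

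The proof uses the method of cumulants (Saulis and Statulevičius, 1991; see Méliot and Nikeghbali, 2022, for vectors of fixed dimension). We bound each joint cumulant by a product in which every lag contributes a negative power of its own length, uniformly in $n$. We then convert these bounds into a dimension-free estimate for rectangles. That step combines inclusion–exclusion, familiar from extreme value theory, with sandwiching polynomials and Fourier mollification, which come from work on bounded independence (Bazzi, 2009; Diakonikolas et al., 2010).

Section 2 sets out the notation and assumptions. Section 3 contains the approximation and its sharpness, and Section 4 the bandedness test. The Appendix contains the proofs.

## 2. Preliminaries

Let $\mathbf X_i=(X_{i,1},\dots,X_{i,p})^T$, $i=1,\dots,n$, be independent copies of $X=(X_1,\dots,X_p)^T$, where $n\ge4$ and $\mathrm{Var}(X)=\Sigma=(\sigma_{ab})$. The $q$th super-diagonal has length $m_q=p-q$ and sum of squares $D_q=\sum_{l\le m_q}\sigma_{l,l+q}^2$. Write $(n)_k=n!/(n-k)!$, and let $\sum^*$ run over distinct indices. The estimator of HC is $\hat D_q=\sum_{l\le m_q}\hat d_{l,l+q}$, where

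$$
\hat d_{ab}=\frac1{4(n)_4}\sum^*_{i,j,k,s}(X_{i,a}-X_{j,a})(X_{k,a}-X_{s,a})(X_{i,b}-X_{j,b})(X_{k,b}-X_{s,b}).\tag{2.1}
$$

It is unbiased and location invariant, so we take $\mathrm EX=0$.

Put $Y^{ab}=X_aX_b-\sigma_{ab}$, and let $W_q$ be the covariance matrix of $(Y^{l,l+q})_{l\le m_q}$. Define

$$
V_{q,1}=\mathrm{Var}\Big(\sum_l\sigma_{l,l+q}Y^{l,l+q}\Big),\qquad V_{q,2}=\mathrm{tr}(W_q^2),\qquad \sigma^2_{\hat D_q}=\frac{4V_{q,1}}n+\frac{2V_{q,2}}{n(n-1)} .
$$

Let $\alpha_X(k)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $j$, $A\in\sigma(X_l:l\le j)$ and $B\in\sigma(X_l:l\ge j+k)$. For a set of lags $\mathcal Q\subset\{0,\dots,p-1\}$, we use the following conditions.

**B1** $\alpha_X(k)\le M\rho_0^k$ for all $k\geq1$, where $\rho_0\in(0,1)$.

**B2** $\max_l\mathrm E|X_l|^\nu\le M$ for some $\nu>4$, and $\lambda_{\min}(\Sigma)\ge\epsilon_0>0$.

**B3** $V_{q,1}\ge\epsilon_1D_q$ and $V_{q,2}\ge\epsilon_1m_q$ for all $q\in\mathcal Q$, where $\epsilon_1>0$.

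Throughout, $C$, $c>0$ and $\rho\in(0,1)$ depend only on $M,\rho_0,\nu,\epsilon_0,\epsilon_1$ and may change between appearances. In limit statements these five numbers are fixed, while $n$, $p$, $\mathcal Q$ and the law of $X$ may vary.

B1 is Assumption A1 of HC, and B2 is their A2 with $\nu$ in place of 8. The second half of B3 is the lower bound in their A4. We do not impose their A3, the linear model $X=\Gamma Z$ in which the standardized factors have fourth moment $3+\Delta$ and mixed moments that factorize up to order eight.

Let $s_q^2=\mathrm{Var}(\hat D_q)$ and $T_q=(\hat D_q-D_q)/s_q$. Let $R$ be the correlation matrix of $T=(T_q)_{q\in\mathcal Q}$.

**Proposition 1.** *Assume B1 and B2.*

*(a) There is a constant $q_0$ such that B3 holds, with $\epsilon_1$ depending only on $\epsilon_0$, for all $q\ge q_0$. Under the linear model with a fixed $\Delta>-2$, B3 holds for all $q$.*

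*(b) Under B3, $s_q^2\asymp D_q/n+m_q/n^2$ and $|s_q/\sigma_{\hat D_q}-1|\le Cn^{-1/2}$.*

*(c) Under B3, $|R_{qq'}|\le C\rho^{|q-q'|}$. Moreover $|R_{qq'}|\le1-c$ for distinct $q,q'\ge q_0$.*

Thus B3 restricts only a bounded number of lags. The boundary value $\Delta=-2$ must be excluded from the theorem of HC as well. To see this, let $X$ consist of independent pairs $(Z_1+Z_2,Z_1-Z_2)/\sqrt2$ with independent Rademacher factors. Then their A1–A4 hold at $q=0$, with $V_{0,1}=0$ and $V_{0,2}=2p$. But (A.1) below gives $s_0^2\sim12p/n^2$, whereas $\sigma^2_{\hat D_0}\sim4p/n^2$.

## 3. Asymptotic results

A rectangle is a product of intervals, bounded or not.

**Theorem 1.** *Assume B1–B3. Let $m=\min_{q\in\mathcal Q}(p-q)$ and $G\sim N(0,R)$. For every $n\ge4$ and every $p$,*

$$
\sup_{A\ \mathrm{rectangle}}\big|\Pr(T\in A)-\Pr(G\in A)\big|\le Cm^{-c}.
$$

For a single lag, Theorem 1 gives $\sup_x|\Pr(T_q\le x)-\Phi(x)|\le C(p-q)^{-c}$. With Proposition 1(b), it follows that under B1–B3

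$$
\sigma_{\hat D_q}^{-1}(\hat D_q-D_q)\xrightarrow{d}N(0,1)\qquad\text{whenever } n\to\infty\text{ and }p-q\to\infty .
$$

This contains Theorem 1 of HC for $\Delta>-2$ and settles the case they left open. The exponent $c$ produced by the proof is small, and we do not claim that it is optimal.

For the maximum, no lower bound on the lengths is needed.

**Theorem 2.** *Assume B1–B3 and $N=|\mathcal Q|\to\infty$, with $n\ge4$ arbitrary. Then*

$$
\sup_z\Big|\Pr\Big(\max_{q\in\mathcal Q}T_q\le z\Big)-\Phi(z)^N\Big|\to0 .
$$

Hence the maximum has the same Gumbel limit as that of $N$ independent standard normal variables. One may take $\mathcal Q=\{0,\dots,p-1\}$.

The next result shows that the conditions on length and moments cannot be relaxed in general.

**Theorem 3.** *(a) Assume B1–B3, $D_q=0$ and $n\to\infty$. Then $T_q\xrightarrow dN(0,1)$ if and only if $p-q\to\infty$.*

*(b) There are laws with independent coordinates that satisfy B1–B3 with $\nu=4$ and $\mathcal Q=\{0\}$, but for which $T_0$ does not converge to $N(0,1)$ when $n=4$ and $p\to\infty$.*

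## 4. Tests for bandedness

For fixed $n$, the variance has to be estimated by averaging along the super-diagonal. Let $b_q=\lceil\log^2(2m_q)\rceil$ and

$$
\hat s_q^2=\max\Big\{\sum_{|l-l'|\le b_q}\hat d_{l,l+q}\hat d_{l',l'+q},\ \ \frac1{b_q}\sum_l\hat d_{l,l+q}^2\Big\},\qquad \hat T_q=\hat D_q/\hat s_q,
$$

with $0/0=0$. The first entry is a lag-window estimator. The second controls $\hat T_q$ on short super-diagonals.

**Theorem 4.** *Assume B1–B3 and $D_q=0$ for all $q\in\mathcal Q$. Then Theorems 1 and 2 hold with $\hat T_q$ in place of $T_q$.*

Consider $H_0:\sigma_{ab}=0$ for $|a-b|>k$. Take $\mathcal Q=\{k+1,\dots,p-1\}$ and $N=p-k-1$, and reject when

$$
\max_{q>k}\hat T_q>\Phi^{-1}\{(1-\alpha)^{1/N}\}.\tag{4.1}
$$

By Theorem 4, under B1–B3 the size tends to $\alpha$ as $p-k\to\infty$, whatever the behaviour of $n\ge4$. The test uses every super-diagonal outside the band.

**Theorem 5.** *Assume B1, B2 and $N\to\infty$. The power of (4.1) tends to one if, for some $q>k$,*

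$$
\frac{D_q^2}{b_q\log N\,\big(\sum_l\sigma_{l,l+q}^4+m_q/n^2\big)}\to\infty .
$$

For example, suppose that $m_q\asymp p$ and all entries of the $q$th super-diagonal have magnitude $\sigma$. The condition holds if $n\sqrt p\,\sigma^2/\log^{3/2}p\to\infty$, without knowledge of $q$.

## Appendix A. Technical details

Fix $\nu'=(4+\nu)/2$. We write $\kappa$ for a joint cumulant, $\|\cdot\|_r$ for the norm of a random variable, and $|\cdot|_r$ for the $\ell_r$ norm of a vector. Coordinate indices are called *sites*.

**Lemma 1.** *Assume B1.*

*(a) If $2\le k\le4$ and $u_j$ is a centred function of $X_{a_j}$, then*
$$|\kappa(u_1,\dots,u_k)|\le C\rho^{\max a_j-\min a_j}\prod\|u_j\|_{\nu'}.$$

*(b) If $u_1,\dots,u_4$ are centred functions at sites $a\le b$ and $a'\le b'$, in this order, then*
$$|\mathrm{Cov}(u_1u_2,u_3u_4)|\le C\rho^{|a-a'|+|b-b'|}\prod\|u_j\|_{\nu'}.$$

*(c) Let $f_1,\dots,f_k$ each have the form $u(X_a)v(X_b)$ with $|u|,|v|\le1$. Then $|\kappa(f_1,\dots,f_k)|\le k^k$. If they form two nonempty groups whose sites are at distance at least $g$, then $|\kappa(f_1,\dots,f_k)|\le(Ck)^k\rho^g$.*

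**Proof.** We use the covariance inequalities of Davydov and Ibragimov (Doukhan, 1994, Section 1.2). They state that $|\mathrm{Cov}(F,F')|\le8\alpha^{1-1/s-1/t}\|F\|_s\|F'\|_t$, and that $|\mathrm{Cov}(F,F')|\le4\alpha$ if $|F|,|F'|\le1$. The absolute values of the coefficients in the moment formula for a cumulant of order $k$ sum to at most $k^k$.

For (a), cut the sites at their largest gap $g$ and make the two sides independent. The cumulant becomes zero. Each mixed moment changes by at most $C\alpha_X(g)^{1-4/\nu'}$ times the corresponding product of norms.

For (b), expand the covariance into a fourth cumulant and two products of covariances. Then apply (a) and $|a-b'|+|b-a'|\ge|a-a'|+|b-b'|$.

For (c), let $g\geq1$, cut the ordered sites at every gap of length at least $g$, and make the pieces independent. Each piece belongs to one group, so the cumulant becomes zero. Each mixed moment changes by at most $8k\alpha_X(g)$. □

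For centred functions of $X$, put $U[f_1,\dots,f_k]=(n)_k^{-1}\sum^*f_1(\mathbf X_{i_1})\cdots f_k(\mathbf X_{i_k})$. Expanding (2.1) gives the Hoeffding decomposition

$$
\begin{aligned}
\hat d_{ab}-\sigma_{ab}^2&=2\sigma_{ab}U[Y^{ab}]+\zeta_{ab},\\
\zeta_{ab}&=U[Y^{ab},Y^{ab}]-2\sigma_{ab}U[X_a,X_b]-2U[X_a,X_b,Y^{ab}]+U[X_a,X_b,X_a,X_b].
\end{aligned}\tag{A.1}
$$

Terms of different orders are uncorrelated. For equal orders, the covariance of $U[f_1,\dots,f_k]$ and $U[f_1',\dots,f_k']$ is $(n)_k^{-1}\sum_\pi\prod_j\mathrm Ef_jf'_{\pi(j)}$, summed over permutations. For $a\le b$ and $a'\le b'$ this yields

$$
|\mathrm{Cov}(\zeta_{ab},\zeta_{a'b'})|\le Cn^{-2}\rho^{|a-a'|+|b-b'|}.\tag{A.2}
$$

Indeed, suppose by symmetry that $a'-a\ge|b-b'|$. Every product contains the covariance of $X_a$ or $Y^{ab}$ with one of $X_{a'},X_{b'},Y^{a'b'}$. By Lemma 1 this is at most $C\rho^{a'-a}$, and the other factors are bounded. The same argument gives $n^{-3}$ in place of $n^{-2}$ for the terms of orders three and four. It also applies when the coordinates in each $\zeta$ are replaced by centred functions of them with bounded $L^{\nu'}$ norms.

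**Proof of Proposition 1.** (a) Consider the covariance matrix of all $Y^{ab}$ with $b-a\ge q_0$. Its entries are

$$
\sigma_{aa'}\sigma_{bb'}+\{\sigma_{ab'}\sigma_{ba'}+\kappa(X_a,X_b,X_{a'},X_{b'})\}.
$$

The first terms form a principal submatrix of $\Sigma\otimes\Sigma$. We have $|a-b'|+|b-a'|\ge q_0$, and the four sites have diameter at least $q_0$. By Lemma 1, the terms in braces have absolute row sums at most $C\sum_{t\ge q_0}t^2\rho^t$. For large $q_0$, therefore,

$$
\mathrm{Var}\{(Y^{ab})_{b-a\ge q_0}\}\succeq(\epsilon_0^2/2)I.\tag{A.3}
$$

A lower bound on $\lambda_{\min}(W_q)$ implies B3, which proves the first claim.

Under the linear model, for symmetric $B$ and $H=\Gamma^TB\Gamma$,
$$\mathrm{Var}(X^TBX)=2\,\mathrm{tr}H^2+\Delta\sum_jH_{jj}^2\ge\min(2,2+\Delta)\epsilon_0^2\,\mathrm{tr}B^2 .$$
Hence $\lambda_{\min}(W_q)\ge\min(2,2+\Delta)\epsilon_0^2/2$.

(b) Sum (A.1) along the super-diagonal. The first two terms have variances $4V_{q,1}/n\le CD_q/n$ and $2V_{q,2}/(n)_2\le Cm_q/n^2$. The third has variance at most $CD_q/n^2$, and the last two at most $Cm_q/n^3$. By B3, $s_q^2\ge cD_q/n$. The components of order two give $s_q\ge c\sqrt{m_q}/n-C\sqrt{D_q}/n$. Together these prove the order of $s_q^2$. Also,
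$$|s_q-\sigma_{\hat D_q}|\le C(\sqrt{D_q}/n+\sqrt{m_q}/n^{3/2})\le Cn^{-1/2}\sigma_{\hat D_q}.$$

(c) Note that $|l-l'|+|l+q-l'-q'|\ge(|l-l'|+|q-q'|)/2$. Lemma 1(b) and (A.2) then give

$$
|\mathrm{Cov}(\hat D_q,\hat D_{q'})|\le C\rho^{|q-q'|}\big(\sqrt{D_qD_{q'}}/n+\sqrt{m_qm_{q'}}/n^2\big),\tag{A.4}
$$

which proves the first claim.

For the second, apply the lower bound argument of (b) to $\sum_{q\ge q_0}t_q\hat D_q$. Use (A.3) for the linear term. For the $U[Y,Y]$ term, use that the entrywise square of the matrix in (A.3) has eigenvalues at least $\epsilon_0^4/4$. The $U[X_a,X_b]$ term has variance at most $Cn^{-2}\sum t_q^2D_q$. We obtain $\mathrm{Var}(\sum t_q\hat D_q)\ge c\sum t_q^2s_q^2$, and the claim follows. □

The next lemma counts configurations of sites. Let $E_1,\dots,E_r$ be sets of at most four integers, with $r\ge2$. For $\mathbf l\in\mathbb Z^r$, divide the sets $l_j+E_j$ into two nonempty groups. Let $g(\mathbf l)$ be the largest possible distance between the two unions.

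**Lemma 2.** *For nonnegative weights $w_j$ and integers $g\ge0$,*

$$
\sum_{g(\mathbf l)\le g}\prod_jw_j(l_j)\le\{Cr(g+1)\}^r\prod_j|w_j|_r,\qquad
\sum_{\mathbf l}\rho^{g(\mathbf l)}\prod_jw_j(l_j)\le(Cr)^{2r}\prod_j|w_j|_r .
$$

**Proof.** If $g(\mathbf l)\le g$, the graph joining sets at distance at most $g$ contains a spanning tree. There are $r^{r-2}$ trees, and each edge allows at most $16(2g+1)$ values of $l_i-l_j$. For fixed differences, apply Hölder's inequality. The second bound follows from $\sum_g(g+1)^r\rho^g\le(Cr)^r$. □

We now truncate each lag at a level that depends on its length. For $h=1,2,4,\dots$, let $\mathcal Q_h=\{q\in\mathcal Q:h\le m_q<2h\}$. These at most $h$ lags involve only the first and last $2h$ sites, which form a set $\mathcal C_h$. For $q\in\mathcal Q_h$, put

$$
\tau=h^{1/768},\qquad \bar X_a=X_a1\{|X_a|\le\tau\}-\mathrm E[X_a1\{|X_a|\le\tau\}].
$$

By B2, $\delta:=\max_a\|X_a-\bar X_a\|_{\nu'}\le Ch^{-c}$. A bar denotes a quantity computed from $\bar X$.

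Let $S(f)=n^{-1/2}\sum_i\{f(\mathbf X_i)-\mathrm Ef\}$ and $w_q(l)=2\sigma_{l,l+q}/(\sqrt n\,s_q)$. Then $T_q=\sum_lw_q(l)S(X_lX_{l+q})+s_q^{-1}\sum_l\zeta_{l,l+q}$. Keeping the same $w_q$ and $s_q$, define

$$
\bar T_q=\sum_lw_q(l)S(\bar X_l\bar X_{l+q})+s_q^{-1}\sum_l\bar\zeta_{l,l+q}.
$$

Proposition 1(b) and $|\sigma_{l,l+q}|\le C\rho^q$ give

$$
|w_q|_2^2\le C\min(1,n\rho^q),\qquad |w_q|_\infty\le C\sqrt{n/m_q}.\tag{A.5}
$$

**Lemma 3.** *Under B1–B3, $\mathrm E\max_{q\in\mathcal Q_h}|T_q-\bar T_q|\le Ch^{-c}$, and $\|T_q-\bar T_q\|_2\le Ch^{-c}$ for $q\in\mathcal Q_h$.*

**Proof.** *Step 1: four observations.* The sequence $(X_{1,a},\dots,X_{4,a})_a$ has mixing coefficients at most $4\alpha_X$ (Bradley, 2005, Theorem 5.1), so Lemma 1 applies to it. Let $u_a,v_a$ be functions of its $a$th term, with $L^{\nu'}$ norms at most one. We claim that for every $\varepsilon>0$,

$$
\Big\|\max_{q\in\mathcal Q_h}\Big|\sum_{l\le m_q}(u_lv_{l+q}-\mathrm Eu_lv_{l+q})\Big|\Big\|_2\le C_\varepsilon h^{1/2+\varepsilon}.\tag{A.6}
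$$

Let $\chi_l=u_lv_{l+q}1\{|u_l|\le h^{1/4},|v_{l+q}|\le h^{1/4}\}$. For fixed $r\ge2$ we have $\sum_l\mathrm E|\chi_l|^r\le2h^{r/2}$. Expand the $r$th cumulant of $\sum_l\chi_l$ and split the sum at $g(\mathbf l)=C_r\log(2h)$. Below this level use $|\kappa|\le C_r\prod_j\|\chi_{l_j}\|_r$ and Lemma 2. Above it, Lemma 1(c) bounds the total by $C_r$. The cumulant is therefore at most $C_r\{\sqrt h\log(2h)\}^r$. Hence, for even $r$,
$$\Big\|\sum_l(\chi_l-\mathrm E\chi_l)\Big\|_r\le C_r\sqrt h\log(2h).$$
The maximum over $q$ costs a factor $h^{1/r}$.

The remainder satisfies $|\sum_l(u_lv_{l+q}-\chi_l)|\le u^*v^*N_h$. Here $u^*,v^*$ are the maxima of $|u_a|,|v_a|$ over $\mathcal C_h$, and $N_h$ counts the values among them that exceed $h^{1/4}$. We have $\|u^*v^*\|_{\nu'/2}\le2\sqrt h$ and $\mathrm EN_h\le8$. The same cumulant calculation, applied to the indicators, gives $\|N_h\|_r\le C_r\log(2h)$. Since $\nu'/2>2$, Hölder's inequality proves (A.6).

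*Step 2: the nonlinear part.* For an array $x=(x_q)$ of at most $h$ Euclidean vectors, write $\lVert x\rVert_*=\max_q|x_q|_2$. Let $U_{\ge2}(K)$ be the sum of the Hoeffding components of orders at least two of the U-statistic with an array-valued kernel $K$ of order four. Then

$$
\mathrm E\lVert U_{\ge2}(K)\rVert_*^2\le Cn^{-2}\log^4(2h)\,\mathrm E\lVert K-\mathrm EK\rVert_*^2 .\tag{A.7}
$$

To see this, note that symmetrization of the kernel and the Hoeffding projections are bounded in this norm by Jensen's inequality. Decoupling changes the second moment by a factor depending only on the order (de la Peña and Giné, 1999, Theorem 3.1.1). In each decoupled argument, introduce random signs $e_i$ and apply
$$\mathrm E\Big\lVert\sum_ie_ix_i\Big\rVert_*^2\le C\log(2h)\sum_i\lVert x_i\rVert_*^2 .$$
This Nemirovski-type bound follows from the Kahane–Khintchine inequality with exponent of order $\log(2h)$. The component of order $k$ thus contributes a factor $C\{\log(2h)/n\}^k$, which gives (A.7).

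The kernel in (2.1) is $\xi_a\xi_b$, where $\xi_a=(X_{1,a}-X_{2,a})(X_{3,a}-X_{4,a})/2$. By independence of the observations, $\|\xi_a\|_{\nu'},\|\bar\xi_a\|_{\nu'}\le C$ and $\|\xi_a-\bar\xi_a\|_{\nu'}\le C\delta$. Write
$$\xi_a\xi_b-\bar\xi_a\bar\xi_b=(\xi_a-\bar\xi_a)\xi_b+\bar\xi_a(\xi_b-\bar\xi_b).$$
Now (A.6), (A.7) and $s_q\ge c\sqrt h/n$ give, for small $\varepsilon$,

$$
\Big\|\max_{q\in\mathcal Q_h}s_q^{-1}\Big|\sum_l(\zeta_{l,l+q}-\bar\zeta_{l,l+q})\Big|\Big\|_2\le C_\varepsilon\delta h^\varepsilon\log^2(2h)\le Ch^{-c}.
$$

*Step 3: the linear part.* The difference is $S(F_q)$, where $F_q=\sum_lw_q(l)(X_lX_{l+q}-\bar X_l\bar X_{l+q})$. Lemma 1(b) gives $\mathrm{Var}(F_q)\le C\delta^2|w_q|_2^2$. This completes the proof of the second assertion.

Let $K_0=2/(1/2-2/\nu')$. If $n\le h^{K_0}$, then (A.5) gives $\sum_q\mathrm ES(F_q)^2\le C\delta^2\log(2h)$.

If $n>h^{K_0}$, we use Lemma 8 of Chernozhukov et al. (2015), which here reads

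$$
\mathrm E\max_q|S(F_q)|\le C\sqrt{\log(2h)}\max_q\sqrt{\mathrm{Var}F_q}+C\frac{\log(2h)}{\sqrt n}\Big\|\max_{i,q}|F_q(\mathbf X_i)-\mathrm EF_q|\Big\|_2 .
$$

Since $\|F_q\|_{\nu'/2}\le C|w_q|_1\le C\sqrt h$, the last norm is at most $Cn^{2/\nu'}h$. The right side is therefore at most $Ch^{-c}$. □

**Lemma 4.** *Under B1–B3, for all $r\ge1$ and $q_1,\dots,q_r\in\mathcal Q$,*

$$
|\kappa(\bar T_{q_1},\dots,\bar T_{q_r})-\kappa(G_{q_1},\dots,G_{q_r})|\le(Cr)^{Cr}\prod_jm_{q_j}^{-c}.
$$

**Proof.** Both vectors are centred. For $r=2$, Lemma 3 bounds the difference by $C\min(m_q,m_{q'})^{-c}$. The argument for (A.4) also bounds it by $C\rho^{|q-q'|}$. Take the geometric mean of these bounds and use

$$
m_q\le m_{q'}(1+|q-q'|).\tag{A.8}
$$

Now let $r\ge3$. By inclusion–exclusion over coinciding indices, $n^{-k/2}\sum^*f_1\cdots f_k$ is a linear combination, over partitions of $\{1,\dots,k\}$, of the products
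$$\prod_B\{n^{(1-|B|)/2}S(f_B)+n^{1-|B|/2}\mathrm Ef_B\},\qquad f_B=\prod_{j\in B}f_j .$$
The expectation vanishes when $|B|=1$. Hence

$$
n\bar\zeta_{ab}=c_{ab}+\frac n{n-1}\big\{S(\bar X_a\bar X_b)^2-2\bar\sigma_{ab}S(\bar X_a)S(\bar X_b)\big\}+n^{-1/2}\Pi_{ab}.\tag{A.9}
$$

Here $c_{ab}$ is a bounded constant. The polynomial $\Pi_{ab}$ has bounded coefficients and degree at most four in the variables $S(\bar X_a^i\bar X_b^j)$, $0\le i,j\le2$.

Up to a constant, $\bar T_q$ is therefore a sum of boundedly many *terms* $\sum_lw(l)\prod_sS(f_{s,l})$. Each term has at most four factors, called *slots*. By (A.5), $s_q\ge c\sqrt{m_q}/n$ and $|\bar\sigma_{l,l+q}|\le C\rho^q$, the terms are of four types.

| Type | Product | Bound on the $\ell_3$ norm of $w$ |
|---|---|---|
| 0 | $S(\bar X_l\bar X_{l+q})$ | $C\min(1,n/m_q)^{1/6}$ |
| 1 | $S(\bar X_l\bar X_{l+q})^2$ | $Cm_q^{-1/6}$ |
| 2 | $S(\bar X_l)S(\bar X_{l+q})$ | $C\rho^qm_q^{-1/6}\le Cp^{-1/6}$ |
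| 3 | a monomial of $\Pi_{l,l+q}$ | $Cn^{-1/2}m_q^{-1/6}$ |

Choose one term from each $\bar T_{q_j}$, with weight $w_j$ and truncation level $\tau_j$. By the formula of Leonov and Shiryaev (1959) for cumulants of products, and independence of the observations, the joint cumulant of these terms is

$$
\sum_\pi\sum_{\mathbf l}\prod_jw_j(l_j)\prod_{B\in\pi}n^{1-|B|/2}\kappa(f_s:s\in B).\tag{A.10}
$$

The sum is over partitions $\pi$ of the slots that have no singletons and connect all $r$ terms. There are at most $(4r)^{4r}$ of them.

Let $\Theta=(Cr)^{Cr}\prod_j\tau_j^{16}$. We bound $\prod_B|\kappa(f_s:s\in B)|$ in two ways.

- Some block meets both groups of the division that attains $g(\mathbf l)$. Lemma 1(c) gives the bound $\Theta\rho^{g(\mathbf l)}$.
- Let $\mathcal M$ index the blocks of size two that join a term $i$ of type 0 to a term $j$ of type 1. Lemma 1(b) for these blocks, and Lemma 1(c) for the others, give the bound $\Theta\prod_{(i,j)\in\mathcal M}\rho^{|q_i-q_j|}$.

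Take the geometric mean and apply Lemma 2, noting that $|w|_r\le|w|_3$. After adjusting constants, the contribution of $\pi$ is at most

$$
\Theta\prod_j|w_j|_3\prod_{B\in\pi}n^{1-|B|/2}\prod_{(i,j)\in\mathcal M}\rho^{|q_i-q_j|}.\tag{A.11}
$$

We distribute these factors among the terms. A term $j$ of type 1, 2 or 3 keeps $m_{q_j}^{-1/12}$. From the rest of $|w_j|_3$ it gives each of its slots $m_{q_j}^{-1/24}$, $p^{-1/24}$ or $n^{-1/8}$, respectively. A block of size at least three gives each of its slots $n^{-1/6}$.

Consider a term $i$ of type 0. Its slot cannot form a block of size two with another slot of type 0, because $\pi$ connects $r\ge3$ terms. Three cases remain.

1. It is paired with a slot of type 1 and takes that slot's factor. By (A.8), $m_{q_j}^{-1/24}\rho^{|q_i-q_j|}\le Cm_{q_i}^{-1/24}$.
2. It is paired with a slot of type 2 and takes $p^{-1/24}\le m_{q_i}^{-1/24}$.
3. It is paired with a slot of type 3, or lies in a larger block. It then has a factor at most $n^{-1/8}$, and $|w_i|_3n^{-1/8}\le Cm_{q_i}^{-1/8}$.

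No factor is used twice, and unused factors are bounded. Thus (A.11) is at most $\Theta\prod_jCm_{q_j}^{-1/24}$. Since $\tau_j^{16}\le m_{q_j}^{1/48}$, the lemma follows. □

The last lemma passes from cumulants to rectangles. Its constants depend only on $\beta$, $\gamma$ and $\Lambda$.

**Lemma 5.** *Let $m_j$ be finitely many distinct positive integers, with minimum $m$. Let $G$ be centred Gaussian, with unit variances and covariance matrix at most $\Lambda I$. Suppose that $H$ has all moments and that, for some $\beta>0$, $\gamma\ge1$ and all $r\ge1$,*

$$
|\kappa(H_{j_1},\dots,H_{j_r})-\kappa(G_{j_1},\dots,G_{j_r})|\le(\gamma r)^{\gamma r}\prod_im_{j_i}^{-\beta}.
$$

*Then $|\Pr(H\in A)-\Pr(G\in A)|\le Cm^{-c}$ for every rectangle $A$.*

**Proof.** We may assume that $m$ is large and $A=\prod I_j$ is nonempty. Put $\theta=\beta/(10+10\gamma)$, $L_j=m_j^\theta$ and $k=\lceil2/\theta\rceil$. Let $F_j=I_j^c$ and $\pi_j=\Pr(G_j\in F_j)$. For a polynomial $P$ in the $j$th coordinate, define
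$$P^\sharp(x)=\max_{r\ge0}L_j^{-r}|P^{(r)}(x)|.$$

*Step 1: one coordinate.* We drop the index $j$. We construct polynomials $P,Q$ of degree at most $L^3$ such that $P-Q\le1_F\le P$ and, for $1\le t\le\Lambda$,

$$
\mathrm EP^\sharp(G)^t\le C(\pi+L^{-k}),\qquad \mathrm EQ^\sharp(G)^t\le CL^{-1/4}(\pi+L^{-k}).\tag{A.12}
$$

Let $s=k+2$, $\omega=L/(4s)$, $\eta=L^{-1/2}$ and $\varepsilon=L^{-k-1}$. Let $\varphi$ be the probability density proportional to $\{\sin(\omega x)/(\omega x)\}^{2s}$. Every derivative of $\sin x/x=\frac12\int_{-1}^1e^{itx}dt$ is bounded by $\min(1,2/|x|)$. Leibniz's rule therefore gives, for large $L$ and all $r\ge0$,

$$
\int|\varphi^{(r)}|\le C(L/2)^r,\qquad\int_{|x|>\eta}|\varphi^{(r)}|\le\varepsilon(L/2)^r .
$$

Put $F^+=\{x:\mathrm{dist}(x,F)\le\eta\}$, $F^-=\{x:\mathrm{dist}(x,I)>\eta\}$ and $\psi_\pm=1_{F^\pm}*\varphi\pm\varepsilon$. Then $\psi_-\le1_F\le\psi_+$ and $|\psi_\pm^{(r)}|\le C_0(L/2)^r$. Let $B$ be the set of points within $2\eta$ of a finite endpoint of $I$. We also have

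$$
|\psi_+^{(r)}|\le C(L/2)^r(1_{F\cup B}+\varepsilon),\qquad|(\psi_+-\psi_-)^{(r)}|\le C(L/2)^r(1_B+\varepsilon).
$$

Choose an even $d\in[L^3/2,L^3]$. Let $P_\pm$ be the Taylor polynomial of $\psi_\pm$ at zero of degree $d-1$, plus $\pm C_0(Lx/2)^d/d!$. Taylor's theorem gives $P_-\le\psi_-$, $P_+\ge\psi_+$ and

$$
L^{-r}|(P_\pm-\psi_\pm)^{(r)}(x)|\le2C_02^{-d}e^{L|x|}\qquad(r\ge0).
$$

At $x=G$, the right side has $L^\Lambda$ norm at most $C2^{-d}e^{\Lambda L^2/2}\le\varepsilon$.

An endpoint $x_0$ with $|x_0|\le L^{1/4}$ contributes at most $C\eta(1+|x_0|)\{1-\Phi(|x_0|)\}\le CL^{-1/4}\pi$ to $\Pr(G\in B)$. Any other endpoint contributes at most $\varepsilon$. Hence $P=P_+$ and $Q=P_+-P_-$ satisfy (A.12).

*Step 2: products.* Let $|J|\le m^\theta$, and let $O_j$, $j\in J$, be polynomials of degree at most $L_j^3$. We show that

$$
\Big|\mathrm E\prod_JO_j(H_j)-\mathrm E\prod_JO_j(G_j)\Big|\le m^{-\beta/4}\,\mathrm E\prod_JO_j^\sharp(G_j).\tag{A.13}
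$$

As formal power series, $\mathrm Ee^{t\cdot H}=\mathrm Ee^{t\cdot G}\sum_{\mathbf r}M_{\mathbf r}t^{\mathbf r}/\mathbf r!$. Here $M_{\mathbf r}$ is the sum, over partitions of $r=\sum r_j$ indices, of products of cumulant differences. This gives the finite expansion

$$
\mathrm E\prod_JO_j(H_j)=\sum_{\mathbf r}\frac{M_{\mathbf r}}{\mathbf r!}\,\mathrm E\prod_JO_j^{(r_j)}(G_j),\qquad|M_{\mathbf r}|\le r^r(\gamma r)^{\gamma r}\prod_Jm_j^{-\beta r_j}.
$$

Only $r_j\le L_j^3$ matter. Convexity of $x\log x$ then gives $r^r\le\prod(|J|r_j)^{r_j}\le\prod L_j^{4r_j}$. Since also $\gamma\le L_j$,
$$|M_{\mathbf r}|\prod L_j^{r_j}\le\prod\big(L_j^{5+5\gamma}m_j^{-\beta}\big)^{r_j}\le m^{-\beta r/2}.$$
Dividing by $\mathbf r!$ and summing over $\mathbf r\ne0$ gives $\exp(|J|m^{-\beta/2})-1\le m^{-\beta/4}$. This proves (A.13).

*Step 3: inclusion–exclusion.* Theorem 1(i) of Chen et al. (2015) states that, for nonnegative $f_j$,

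$$
\mathrm E\prod_jf_j(G_j)\le\prod_j\|f_j(G_j)\|_\Lambda .\tag{A.14}
$$

Let $\lambda=\sum\pi_j$ and $u=m^{\theta/(4\Lambda)}$. The $m_j$ are distinct, so $\sum L_j^{-k}\le\sum m_j^{-2}\le2$. By (A.12), (A.14) and $(1+x)^\Lambda\le1+C(x+x^\Lambda)$,

$$
\mathcal E:=\mathrm E\prod_j\{1+2P_j^\sharp(G_j)+uQ_j^\sharp(G_j)\}\le Ce^{C_1\lambda}.
$$

Write $P_J=\prod_{j\in J}P_j$, let $K=\lceil\log_2m\rceil$, and put

$$
\mathcal P=\sum_{|J|\le K}(-1)^{|J|}P_J,\qquad\mathcal R=\sum_{|J|=K+1}P_J+\sum_{|J|\le K}\sum_{j\in J}Q_jP_{J\setminus j}.
$$

We have $0\le P_J-\prod_J1_{F_j}\le\sum_{j\in J}Q_jP_{J\setminus j}$. Bonferroni's inequalities therefore give $|1_A-\mathcal P|\le\mathcal R$. By (A.13),

$$
|\mathrm E\mathcal P(H)-\mathrm E\mathcal P(G)|\le m^{-\beta/4}\mathcal E,\qquad\mathrm E\mathcal R(H)+\mathrm E\mathcal R(G)\le3(2^{-K}+u^{-1})\mathcal E .
$$

Consequently $|\Pr(H\in A)-\Pr(G\in A)|\le Cm^{-c_1}e^{C_1\lambda}$.

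Set $\lambda_0=c_1\log m/(2C_1)$. If $\lambda\le\lambda_0+1$, the proof is complete. Otherwise, replace the $I_j$ by $\mathbb R$ one at a time until $\lambda\in[\lambda_0,\lambda_0+1]$. The resulting rectangle $A'$ contains $A$, and (A.14) gives $\Pr(G\in A')\le e^{-\lambda_0/\Lambda}$. The case already proved then gives $\Pr(H\in A')\le Cm^{-c}$. So both probabilities of $A$ are at most $Cm^{-c}$. □

**Proof of Theorem 1.** Proposition 1(c) gives $R\preceq CI$. By Lemmas 4 and 5, the assertion holds for $\bar T$. Lemma 3 and Markov's inequality give

$$
\Pr\Big(\max_{q\in\mathcal Q_h}|T_q-\bar T_q|>h^{-c}\Big)\le Ch^{-c}.\tag{A.15}
$$

Only dyadic $h>m/2$ occur, so these probabilities sum to at most $Cm^{-c}$.

Form $A^+$ and $A^-$ by enlarging and shrinking the sides of $A$ by $h^{-c}$ in the coordinates $q\in\mathcal Q_h$. Then
$$\Pr(G\in A^-)-Cm^{-c}\le\Pr(T\in A)\le\Pr(G\in A^+)+Cm^{-c}.$$

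Nazarov's inequality states that shifting all thresholds of a $d$-dimensional Gaussian distribution function with unit variances by $\varepsilon$ changes it by at most $C\varepsilon\sqrt{\log(2d)}$ (Chernozhukov et al., 2017, Lemma A.1). Apply it to $(G_q,-G_q)_{q\in\mathcal Q_h}$ for each $h$. This gives

$$
\Pr(G\in A^+\setminus A^-)\le C\sum_{h>m/2}h^{-c}\sqrt{\log(2h)},
$$

and the dyadic sum is at most $Cm^{-c/2}$. □

**Proof of Theorem 2.** By monotonicity, it suffices to consider $z=z_N$ with $N\{1-\Phi(z)\}\to\lambda\in(0,\infty)$. Then $z\sim\sqrt{2\log N}$.

Discard the lags with $q<q_0$ or $m_q<z$. By Chebyshev's inequality, one of their statistics exceeds $z$ with probability at most $(q_0+z)/z^2\to0$. Theorem 1 applies to the remaining $N'\sim N$ lags, with error at most $Cz^{-c}$.

Their correlations are bounded in absolute value by a constant $\varrho<1$. The normal comparison lemma (Leadbetter et al., 1983, Section 4.2) and Proposition 1(c) give

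$$
\big|\Pr(\max G_q\le z)-\Phi(z)^{N'}\big|\le C\sum_{q<q'}|R_{qq'}|e^{-z^2/(1+\varrho)}\le CNe^{-z^2/(1+\varrho)}\to0 .
$$

Finally, $\Phi(z)^{N'}$ and $\Phi(z)^N$ both tend to $e^{-\lambda}$. □

**Proof of Theorem 3.** (a) Sufficiency follows from Theorem 1. For necessity, pass to a subsequence on which $m_q$ is constant. By (A.1) and $D_q=0$,

$$
n\hat D_q=\frac n{n-1}\sum_l\Big\{S(Y^{l,l+q})^2-\frac1n\sum_iY^{l,l+q}(\mathbf X_i)^2\Big\}+o_p(1)\ge-C m_q+o_p(1).
$$

The inequality uses the law of large numbers, which applies because $\nu>4$. Since $ns_q\ge c$, we have $\Pr(T_q<-x)\to0$ for some fixed $x$. This excludes a normal limit.

(b) Let the $X_l$ be independent and symmetric, with $|X_l|=p^{1/4}$ with probability $1/p$ and $|X_l|=1$ otherwise. Then $\mathrm EX_l^4\le2$, $\sigma_{ll}\ge1$ and $\mathrm{Var}(X_l^2)\to1$. So the stated conditions hold for large $p$.

For $n=4$, the $\hat d_{ll}$ are independent and identically distributed, and $s_0^2\asymp p$. Each is an average of squares by (2.1). With probability at least $c/p$ we have $|X_{1,l}|=p^{1/4}$, $|X_{2,l}|=1$ and $X_{3,l}=-X_{4,l}=1$. On this event $\hat d_{ll}\ge c\sqrt p$. Lindeberg's condition fails, so Feller's theorem excludes convergence to $N(0,1)$. □

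**Proof of Theorem 4.** For $q\in\mathcal Q_h$, put $y_{q,l}=n\hat d_{l,l+q}=n\zeta_{l,l+q}$ and $\bar y_{q,l}=n\bar\zeta_{l,l+q}$. For $0\le t\le b_q$, let $\Psi_{q,t}=\sum_ly_{q,l}y_{q,l+t}$, and define $\bar\Psi_{q,t}$ likewise.

For any $u_a,v_a$, the Cauchy–Schwarz inequality gives
$$\max_q\sum_l(u_lv_{l+q})^2\le\Big(\sum_{\mathcal C_h}u_a^4\sum_{\mathcal C_h}v_a^4\Big)^{1/2}.$$
Apply (A.7) to the arrays $(\xi_l\xi_{l+q})$ and $(\xi_l\xi_{l+q}-\bar\xi_l\bar\xi_{l+q})$. We obtain

$$
\mathrm E\lVert y\rVert_*^2\le Ch\log^4(2h),\qquad\mathrm E\lVert y-\bar y\rVert_*^2\le C\delta^2h\log^4(2h).
$$

Hence $\mathrm E\max_{q,t}|\Psi_{q,t}-\bar\Psi_{q,t}|\le Ch^{1-c}$.

By (A.9), $\bar\Psi_{q,t}$ is a constant plus boundedly many terms with bounded weights, at most eight slots, and sites in $l+\{0,q,t,t+q\}$. Formula (A.10), Lemma 1(c) and Lemma 2 bound its cumulants of orders $r=2,4$ by $Ch\tau^{32r}$. Thus $\|\bar\Psi_{q,t}-\mathrm E\bar\Psi_{q,t}\|_4\le Ch^{1/2+1/24}$. There are at most $Ch\log^2(2h)$ pairs $(q,t)$, so

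$$
\mathrm E\max_{q,t}|\Psi_{q,t}-\mathrm E\Psi_{q,t}|\le Ch^{1-c}.
$$

By (A.2), the covariances omitted by the lag window contribute at most $Cm_q\rho^{b_q}$ to $n^2s_q^2\asymp m_q$. Also $\mathrm E\Psi_{q,0}\le Cm_q$. For large $h$, with probability at least $1-Ch^{-c}$, the first entry in $\hat s_q^2$ is therefore the larger one and $|\hat s_q/s_q-1|\le h^{-c}$ for all $q\in\mathcal Q_h$.

Theorem 1, applied to $\mathcal Q_h$, gives $\max_{\mathcal Q_h}|T_q|\le C\sqrt{\log(2h)}$ with probability at least $1-Ch^{-c}$. So (A.15) holds with $\hat T_q$ in place of $T_q$, and the rest of the proof of Theorem 1 is unchanged.

In the proof of Theorem 2, only the discarded lags need a new argument. The definition of $\hat s_q$ gives $|\hat T_q|\le\sqrt{m_qb_q}$. For large $N$, this is less than $z$ whenever $m_q<z$. The boundedly many lags $q<q_0$ have $m_q\to\infty$, so their statistics are $O_p(1)$ by the first part. □

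**Proof of Theorem 5.** Let $v=\sum_l\sigma_{l,l+q}^4+m_q/n^2$. The Cauchy–Schwarz inequality gives $D_q/n\le v$. By (A.1), (A.2) and (A.4), none of which uses B3,

$$
\mathrm{Var}(\hat D_q)\le Cv,\qquad\mathrm E\hat s_q^2\le(2b_q+1)\,\mathrm E\sum_l\hat d_{l,l+q}^2\le Cb_qv .
$$

Thus $\hat D_q/D_q\to1$ in probability and $\hat s_q=O_p(\sqrt{b_qv})$. The critical value in (4.1) is $O(\sqrt{\log N})$, and the conclusion follows. □
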